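# Infinitely Many Dense–Sparse Phase Transitions in Nonparametric Functional Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of discrete sampling on functional classification is usually described by one threshold, which separates a sparse regime from a dense one. We show that this description fails for nonparametric classifiers trained on noisy measurements. The posterior may depend smoothly on infinitely many projection scores and satisfies a margin condition. No density assumption is made on the curves. We determine the minimax exponent of the excess risk for every polynomial relation between the number of training curves and the number of measurements per curve, both for random locations and for a common grid. Whenever the margin exponent is positive, the rate is an infinite staircase: plateaus, on which more curves do not improve the exponent, alternate with ranges in which they do. The rate is attained by a classifier that pools bias-corrected moments near the decision boundary.

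## 1 Introduction

Functional data analysis treats each observation as a curve, a surface or an image. In *functional classification* one has $n$ independent copies of a pair $(X,Y)$, with $X:[0,1]^q\to\mathbb R$ and $Y\in\{-1,1\}$, and must predict the label of a new curve. The training curves are not seen in full. Each is measured at $m$ points, usually with error.

The role of $m$ is traditionally summarized by a dense–sparse phase transition [Cai and Yuan, 2011]. Wang, Tian and Cao [2026] carried this idea to nonparametric classification with a posterior that depends on infinitely many scores. For exact measurements on a common grid they report a single transition, with rates attained by a transformer trained on empirical scores.

When the measurements are noisy, treating empirical scores as true scores is wasteful, because centered errors can partly be removed by pooling across curves. Pooling is well understood in linear models, where only two moments matter. For a nonparametric decision boundary it raises the following question: *How much do $n$ curves with $m$ noisy measurements each reveal about the Bayes classifier?*

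We answer this question up to factors $n^{o(1)}$. Moments of every order matter, and each becomes useful at its own sample size. As a result there are infinitely many transitions.

Table 1: Minimax results for discretely observed training curves.

| Work | Model | Noise | Transitions |
|---|---|---|---|
| Cai and Yuan [2011] | mean function | ✓ | one |
| Yan and Yao [2026] | linear, scalar response | ✓ | one |
| Wang et al. [2021] | Gaussian classification | ✗ | one |
| Wang, Tian and Cao [2026] | nonparametric classification | ✗ | one |
| This paper | nonparametric classification | ✓ | infinitely many |

**Related work.** Our model class is adapted from Wang, Tian and Cao [2026], who use the smoothness spaces of Takakura and Suzuki [2023]. Its fully observed exponent has the form found by Audibert and Tsybakov [2007]. Like Wang et al. [2021] and Yan and Yao [2026], we evaluate the learned rule on a fully observed new curve, which isolates the cost of sparse training data. Tan et al. [2026] give sufficient sampling rates for classifying reconstructed noisy curves. Loustau and Marteau [2015] obtain minimax classification rates for finite-dimensional covariates with densities and a fixed, ordinary smooth error law. Dang et al. [2026] treat vanishing measurement error in Gaussian linear regression. To our knowledge, no matching bounds in $(n,m)$ were known for the problem studied here.

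Several of our tools are borrowed. Bias is removed by the generalized jackknife [Schucany et al., 1971]; see Koltchinskii and Li [2023] for related sample-splitting methods. Gaussian observations are duplicated as in Nemirovski [2000]. Convex sets are compared through a closest pair, as in Goldenshluger et al. [2015], and comparisons are aggregated by the max–min rule of Baraud et al. [2017]. Lower bounds by moment matching go back at least to Lepski et al. [1999]; see also Wu and Yang [2020].

**Contributions.**

- **The full phase diagram.** Theorem 3.2 gives the minimax exponent for all polynomially related $n$ and $m$ under both designs. Corollary 3.3 locates infinitely many transitions, and Corollary 3.4 gives the dense threshold.
- **A new obstruction.** Curves near the decision boundary can be masked by a larger group lying within measurement error of them. Unresolved roughness on that group cancels a number of moments determined by the margin condition. This persists when the law of $X$ is known.
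- **A matching classifier.** We combine a gate around the boundary with jackknife comparisons at successively finer gradient scales.

**Notation and mathematical conventions.** We write $[K]=\{1,\dots,K\}$ and $\sigma(x)=1/(1+e^{-x})$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on fixed parameters, but not on $n$, $m$ or the distribution. The symbol $\ell_n$ denotes a power of $\log n$ that may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. Inequalities are asserted for large $n$.

## 2 Gated jackknife classifier

Let $\{\phi_i\}$ be the real trigonometric basis of $L^2([0,1]^q)$, ordered by the maximum norm of the frequency, and let $\xi_i=\langle X,\phi_i\rangle$. For $(X,Y)\sim Q$, a *record* consists of $Y$ and
$$(S_l,\widetilde X_l),\qquad \widetilde X_l=X(S_l)+\zeta_l,\qquad l\in[m],$$
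with independent standard normal errors $\zeta_l$. In the *independent design* the $S_l$ are independent and uniform. In the *common design* they form the grid $\{1/m_1,\dots,1\}^q$, where $m=m_1^q$. Locations and errors are independent of each other and of $(X,Y)$.

Put $\eta(X)=\mathbb P(Y=1\mid X)$ and $g=2\eta(X)-1$. A classifier built from $n$ independent records has excess risk
$$\mathcal E_Q(\widehat C)=\mathbb E\big[|g|\,\mathbb 1\{\widehat C(X)g<0\}\big].$$

### 2.1 Construction

The classifier uses integers $j$ and $K$, a small $\delta>0$, scales $\varepsilon\le h$, and a compact, convex, symmetric set $\mathcal B$ of smooth functions of the first $J_h$ scores. Appendix A specifies all of these. The records are split into a bounded number of equal folds. Each step uses fresh folds, and $\mathbb P_n$ denotes the average over the current one.

**Replicated scores.** Each record yields $K+1$ estimates $\widehat\xi^0,\dots,\widehat\xi^K$ of the first $J_h$ scores. In the independent design, divide the measurements into $K+1$ equal batches and average $\widetilde X_l\phi_i(S_l)$ within each. In the common design, average over all measurements and add $\sqrt{(K+1)/m}\,(G^k-\bar G)$. Here $G^0,\dots,G^K$ are auxiliary independent standard normal vectors with average $\bar G$.

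**Jackknife.** For a function $\psi$ of the scores, define
$$\mathcal J\psi=\frac1{K!}\sum_{\emptyset\ne I\subset[K]}(-1)^{K-|I|}|I|^K\psi(\bar\xi_I),\qquad \bar\xi_I=\frac1{|I|}\sum_{k\in I}\widehat\xi^k .$$
The replicate $\widehat\xi^0$ is kept aside. A *gate* is a $\{0,1\}$-valued function $W$ of $\widehat\xi^0$. The *winner* of an antisymmetric array $(T_{kl})$ is an index $k$ that maximizes $\min_lT_{kl}$.

**Selection.** Given a set $\mathcal C$ of functions, a scale $t$ and a gate $W$, take a minimal $t$-net $f_1,\dots,f_L\in\mathcal C$ in the supremum norm. With $d=f_k-f_l$, put
$$U_{kl}=W\,d(\widehat\xi^0)\,\mathbb 1\{|d(\widehat\xi^0)|>16t\},\qquad T_{kl}=\mathbb P_n\Big[U_{kl}\Big(Y-\mathcal J\frac{f_k+f_l}2\Big)\Big].$$
The procedure $\mathrm{Select}(\mathcal C,t,W)$ returns the winning $f_k$.

**Gate.** Compute the pilot $\widetilde f=\mathrm{Select}(\mathcal B,h,1)$. For a large constant $C_0$, set
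$$W=\mathbb 1\{|\widetilde f(\widehat\xi^0)|\le30h\},\qquad \mathcal C_0=\{f\in\mathcal B:\mathbb P_n[Wf(\widehat\xi^0)^2]\le C_0h^{\alpha+2}\},$$
where $\alpha$ is the margin exponent of Assumption 1.

**Refinement.** Define
$$\|f\|_*=\max_{1\le k\le K+1}h^{k-1}\sup_\xi\sum_{i_1,\dots,i_k}|\partial_{i_1}\cdots\partial_{i_k}f(\xi)|,\qquad \varphi_t(x)=x\Big(\frac{t^2x^2}{t^2+x^2}\Big)^{j-1},$$
and let $\Phi_t$ be a primitive of $\varphi_t$. Start with $\mathcal C=\mathcal C_0$ and $t=h$. While $t>\varepsilon$, perform round $r=1,2,\dots$ as follows.

1. Put $t'=\varepsilon\vee n^{-\delta}t$. Cover $\mathcal C$ by as few sets $\mathcal D_k=\{f\in\mathcal C:\|f-f_k\|_*\le t'/h\}$, with $f_k\in\mathcal C$, as possible.
2. For $k<l$, choose $(u,v)\in\mathcal D_k\times\mathcal D_l$ minimizing $\mathbb P_n[W\mathcal J\Phi_t(u-v)]$. Use $(v,u)$ for $(l,k)$, and $u=v=f_k$ for $(k,k)$.
3. On a new fold compute $T_{kl}=\mathbb P_n\big[W\mathcal J\{\varphi_t(u-v)(Y-\tfrac{u+v}2)\}\big]$, and let $\widehat k$ be the winner.
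4. Replace $\mathcal C$ by $\{f\in3^r\mathcal C_0:\|f-f_{\widehat k}\|_*\le3t'/h\}$ and $t$ by $t'$.

**Classification.** Let $\widehat f=\mathrm{Select}(\mathcal C,\varepsilon,W)$ if $\varepsilon<h$, and $\widehat f=\widetilde f$ otherwise. The classifier $\widehat C$ returns the sign of $\widehat f(\xi)$ when $|\widetilde f(\xi)|\le25h$, and the sign of $\widetilde f(\xi)$ elsewhere.

## 3 Minimax excess-risk theory

**Function class.** Fix $0<\beta_1\le\beta_2\le\dots\le\infty$ with $\beta_2<\infty$. For a finitely supported integer sequence $u$, let $e_u(z)=\exp(2\pi\mathrm i\,u\cdot z)$ and $w_i=\lceil\log_2(|u_i|+1)\rceil$. We consider two cases, with the convention $\infty\cdot0=0$.

- *Mixed smoothness:* $\gamma_u=\sum_i\beta_iw_i$, with $\beta_i\gtrsim i^\theta$ for some $\theta>0$. Here $\beta^*=\beta_1$.
- *Anisotropic smoothness:* $\gamma_u=\max_i\beta_iw_i$, with $\beta_i\gtrsim i^\theta$ for some $\theta>1$. Here $1/\beta^*=\sum_i1/\beta_i$.

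For a real function $F=\sum_uc_ue_u$ on $[0,1]^\infty$, put $\|F\|_\gamma^2=\sum_u4^{\gamma_u}|c_u|^2$. Infinite values of $\beta_i$ give posteriors that depend on finitely many scores.

**Assumption 1** (Margin). *For some $\alpha\ge0$ and all $x>0$, $\mathbb P(|\eta(X)-1/2|\le x)\le c_0x^\alpha$.*

**Assumption 2** (Posterior smoothness). *We have $g=F(\sigma(\xi_1),\sigma(\xi_2),\dots)$ with $\|F\|_\gamma\le M$, and*
$$s_0:=\beta_1\Big(1-\frac1{2\beta^*}\Big)>1.$$

**Assumption 3** (Path smoothness). *For some $\tau>q/2$, almost surely $\sum_{i\ge J}\xi_i^2\le M'^2J^{-2\tau/q}$ for all $J\ge1$.*

The condition $s_0>1$ makes the posterior Lipschitz, a property also used in the discretization argument of Wang, Tian and Cao [2026]. The condition $\tau>q/2$ gives $\sum_i|\xi_i|\lesssim1$, so the curves are continuous and uniformly bounded.

Let $\mathcal Q$ be the set of distributions satisfying these assumptions, where $c_0$ is at least a constant depending on $(\alpha,\boldsymbol\beta,M,M')$. Write $\mathcal E^*_{n,m}=\inf_{\widetilde C}\sup_{Q\in\mathcal Q}\mathcal E_Q(\widetilde C)$, with the infimum over all classifiers built from $n$ records.

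### 3.1 Fully observed functional data

Let $\mathcal E^*_{n,\infty}$ be the minimax risk when the training curves are seen exactly, and put
$$\varepsilon_n=n^{-1/(\alpha+2+1/\beta^*)}.$$

**Proposition 3.1.** $\mathcal E^*_{n,\infty}=\varepsilon_n^{\alpha+1}n^{o(1)}$.

This is the exponent stated by Wang, Tian and Cao [2026]. We include a proof to keep the paper self-contained.

### 3.2 Discretely observed functional data and phase transitions

Let $s=s_0$ in the independent design and $s=\min(s_0,2\tau/q)$ in the common design. In both cases $s>1$. For integers $j\ge1$ define
$$B_j=m^{-\frac{\alpha+2js}{2(\alpha+2j)}},\qquad V_j=\big(n\,m^{2j-1+\alpha/2}\big)^{-\frac1{2(\alpha+2j)}}.$$

**Theorem 3.2** (Phase diagram). *Let $m\to\infty$ and $n=m^{\nu+o(1)}$ with $0<\nu<\infty$. Under either design,*
$$\mathcal E^*_{n,m}=\varepsilon_{n,m}^{\alpha+1}\,n^{o(1)},\qquad\text{where}\qquad \varepsilon_{n,m}=\varepsilon_n\vee\inf_{j\ge1}(B_j\vee V_j).$$
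*For every $c>0$, a suitably tuned $\widehat C$ has worst-case excess risk $O(n^c\varepsilon_{n,m}^{\alpha+1})$.*

To locate the transitions, put $\nu_0=\nu_0'=1+\alpha/2$ and, for $j\ge1$,
$$\nu_j=\nu_0+2j(s-1),\qquad \nu_j'=\nu_j+\frac{4j(s-1)}{\alpha+2j}.$$

**Corollary 3.3** (Staircase). *Up to factors $n^{o(1)}$,*
$$\varepsilon_{n,m}=\begin{cases}\varepsilon_n,&\nu\le\nu_0,\\ \varepsilon_n\vee V_j,&\nu_{j-1}'\le\nu\le\nu_j,\\ \varepsilon_n\vee B_j,&\nu_j\le\nu\le\nu_j'.\end{cases}$$
*The term $\varepsilon_n$ can be dropped once $\nu\ge s(\alpha+2+1/\beta^*)/2$. If $\alpha>0$, all these intervals have positive length, so the minimax exponent changes slope infinitely often.*

**Corollary 3.4** (Dense threshold). *The fully observed exponent is attainable if and only if $m\ge\varepsilon_n^{-2\lambda}n^{-o(1)}$, where*
$$\lambda=\min_{j\ge1}\max\Big\{\frac{\alpha+2j}{\alpha+2js},\ 1-\frac1{\beta^*(\alpha+4j-2)}\Big\}<1.$$

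**Remark 3.5** (Rate interpretation). The formula can be read heuristically as follows. A record locates a curve to within $h\approx m^{-1/2}$. The curves this close to the boundary have mass up to $h^\alpha$. An error of size $\varepsilon$ on a smaller mass $\varepsilon^\alpha$ contributes $\varepsilon^{\alpha+2j}$ to the $2j$th moment of the estimation error. Unresolved roughness of size $h^s$ contributes $h^{\alpha+2js}$, and sampling noise contributes $h^{2j-1}\sqrt{h^\alpha/n}$. Equating the first quantity with the other two gives $B_j$ and $V_j$.

Higher moments isolate the small group better but need more curves. When $\alpha=0$ there is no smaller group to isolate, and $\varepsilon_{n,m}$ reduces to $\varepsilon_n\vee(nm)^{-1/4}\vee m^{-s/2}$.

**Remark 3.6** (Empirical scores are not enough). Take $g$ with a simple zero at $\xi_1=0$. For small $c$, put equal masses of order $m^{-\alpha/2}$ at $\xi_1=-cm^{-1/2}$ and $\xi_1=2cm^{-1/2}$, and put the remaining mass far away. In the common design the empirical scores are $N(\xi,I/m)$. The Bayes rule for these scores, which is the population target of training on them, gives both curves the label of the second. Its excess risk is of order $m^{-(\alpha+1)/2}$. It therefore needs $m\gtrsim\varepsilon_n^{-2}$ to reach the fully observed rate, polynomially more than Corollary 3.4 requires.

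**Remark 3.7** (Scope). Theorem 3.2 is unchanged if the new curve is seen through at least $\varepsilon_{n,m}^{-2}$ noisy measurements (Appendix B.3). If it has only $m$ measurements, the example above shows that even a known posterior loses order $m^{-(\alpha+1)/2}$, which hides the training cost. In the independent design, the upper bound holds for centered sub-Gaussian errors of unknown law.

## 4 An explicit example

Take the independent design, $\alpha=1$, and mixed smoothness with $\beta_1=5/2$, so that $s=2$. Table 2 lists the first seven regimes.

Table 2: Minimax excess risk when $n=m^\nu$, up to $n^{o(1)}$.

| Range of $\nu$ | Excess risk |
|---|---|
| $(0,\,51/26]$ | $n^{-10/17}$ |
| $[51/26,\,7/2]$ | $(nm^{3/2})^{-1/3}$ |
| $[7/2,\,29/6]$ | $m^{-5/3}$ |
| $[29/6,\,11/2]$ | $(nm^{7/2})^{-1/5}$ |
| $[11/2,\,71/10]$ | $m^{-9/5}$ |
| $[71/10,\,15/2]$ | $(nm^{11/2})^{-1/7}$ |
| $[15/2,\,129/14]$ | $m^{-13/7}$ |

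The plateaus approach $m^{-2}$, which no polynomial number of curves attains. The rule of Remark 3.6 cannot do better than $m^{-1}$ in the worst case.

## 5 Conclusion and limitations

With noisy measurements and a positive margin exponent, nonparametric functional classification has infinitely many sampling regimes. Whether additional subjects improve the rate depends on the step of the staircase that a study occupies.

Our results identify exponents and leave subpolynomial factors open, as well as bounded $m$. The classifier needs the class parameters and is not computationally efficient. The least favorable distributions are finitely supported, and regularity assumptions on the law of the scores could change the rates.

## A Additional definitions and assumptions

**Summability.** Exactly $2^{|w|}$ frequencies $u$ share a level vector $w$. They have a common value $\gamma_u=\gamma(w)$, and $|w|=\sum_iw_i\le\gamma(w)/\beta^*$. Moreover $\sum_w2^{-c\gamma(w)}<\infty$ for every $c>0$. In the mixed case this sum equals $\prod_i(1-2^{-c\beta_i})^{-1}$. In the anisotropic case at most $\prod_i(1+x/\beta_i)=e^{o(x)}$ vectors have $\gamma(w)\le x$, because $\sum_i1/\beta_i<\infty$. Together with $w_i\le\gamma_u/\beta_1$, this gives
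$$\sum_u2^{-\rho\gamma_u}<\infty\quad(\rho>1/\beta^*),\qquad \|u\|_1\le(\gamma_u/\beta^*)\,2^{\gamma_u/\beta_1}.\tag{1}$$
The condition $s_0>1$ says that $2-2/\beta_1>1/\beta^*$. In particular $1/\beta^*<2$, and Cauchy–Schwarz gives $\|F\|_\infty\lesssim\|F\|_\gamma$.

**Assumption 4** (Tuning). *Fix $j\ge1$, $s'\in(1,s)$, $\rho\in(1/\beta^*,2)$ and a sufficiently small $\delta>0$. Put $K=\lceil(\alpha+2j)/\delta\rceil$, $h_0=n^{2\delta}m^{-1/2}$, and*
$$\varepsilon=n^{\delta-\frac1{\alpha+2+\rho}}\vee\Big(h_0^{\alpha+2js'}+n^{2\delta-1/2}h_0^{2j-1+\alpha/2}\Big)^{\frac1{\alpha+2j}},\qquad h=h_0\vee\varepsilon .$$
*The set $\mathcal B$ consists of the functions $\xi\mapsto F(\sigma(\xi_1),\sigma(\xi_2),\dots)$ with $\|F\|_\gamma\le M$ whose frequencies satisfy $2^{\gamma_u}\le h^{-\beta_1}$.*

These functions involve only the first $J_h\le\ell_n$ scores. If $\varepsilon<h$, then $h=h_0$ and
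$$\Delta:=\varepsilon^{\alpha+2j}\ge h^{\alpha+2js'}+n^{2\delta-1/2}h^{2j-1+\alpha/2}.\tag{2}$$
In all cases,
$$n^{-1/2}\le\varepsilon\le h\le n^{-\delta},\qquad h^{s'}\le\varepsilon,\qquad \ell_n\varepsilon^{-\rho}/n\le\varepsilon^{\alpha+2}.\tag{3}$$
Thus there are at most $1/\delta$ refinement rounds. All optimizations are over compact finite-dimensional sets, so the minimizers can be chosen measurably.

**The comparison function.** Put $\Lambda_t(x)=x\varphi_t(x)$. It is nondecreasing in $t$, and $\Lambda_t(x)\asymp x^2(|x|\wedge t)^{2j-2}$. We use
$$|\varphi_t(x)|\le t^{2j-2}|x|,\qquad|\varphi_t'|\lesssim t^{2j-2},\qquad\Lambda_t(x+y)\lesssim\Lambda_t(x)+\Lambda_t(y),\tag{4}$$
$$|\varphi_t(x)y|\le\tfrac18\Lambda_t(x)+C\Lambda_t(y).\tag{5}$$
For (5), separate the cases $|y|\le|x|/8$ and $|y|>|x|/8$. Finally, $\varphi_t(x)=t^{2j-1}\varphi_1(x/t)$, and every derivative of $\varphi_1$ of positive order is bounded.

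## B Proofs

**Proof roadmap.** Sections B.1 and B.2 prove the lower bounds $\varepsilon_n^{\alpha+1}$ and $(B_{j-1}\wedge V_j)^{\alpha+1}$, where $B_0=m^{-1/2}$. Section B.3 proves the upper bound $(\varepsilon_n\vee B_j\vee V_j)^{\alpha+1}$. These hold for every fixed $j$, up to $n^{o(1)}$. Section B.4 shows that they meet.

### B.1 Proof of the lower bound in Proposition 3.1

After decreasing $M$, we may assume that $\|F\|_\gamma\le M$ implies $\|F\|_\infty\le1/2$. Fix a smooth periodic function $A_1(z_1)$ with $\|A_1\|_\gamma\le M/3$ and a simple zero at $1/2$. Choose it to vanish on an interval $\mathcal I_0$ and to equal a constant $a_1>0$ on an interval $\mathcal I_1$, both inside $\sigma([-M'/2,M'/2])$. We require $c_0\ge(2/a_1)^\alpha$.

Fix $J$ with $\beta_J<\infty$, taking $J=1$ in the mixed case. Then $\rho_J=\sum_{i\le J}1/\beta_i$ can be made arbitrarily close to $1/\beta^*$. For large $\Theta$, put
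$$N_i=2^{\lfloor(\log_2\Theta)/\beta_i\rfloor+1}-1,\qquad N=\prod_{i\le J}N_i\asymp\Theta^{\rho_J}.$$
Call $z$ a *node* if $z_i\in1/2+\mathbb Z/N_i$ modulo one for all $i\le J$. Let $\Psi_z$ be the product of normalized Dirichlet kernels that equals one at $z$ and zero at the other nodes. These functions are orthogonal, have squared $L^2$ norm $1/N$, and use only frequencies with $2^{\gamma_u}\le\Theta$. Hence
$$\Big\|\sum_zv_z\Psi_z\Big\|_\gamma\le\Theta N^{-1/2}\|v\|_2.\tag{6}$$

Take $\varepsilon=n^{-1/(\alpha+2+\rho_J)}$ and $\Theta=1/\varepsilon$. Keep the $N'\asymp N$ nodes with $z_1\in\mathcal I_0$ and $z_2,\dots,z_J$ in a small fixed neighborhood of $1/2$. The corresponding curves $\sum_{i\le J}\sigma^{-1}(z_i)\phi_i$ satisfy Assumption 3. With $c=M/3$, give each of them mass $(c\varepsilon)^\alpha/(2N')$. Put the remaining mass on a node with $z_1\in\mathcal I_1$ and all other coordinates equal to $1/2$.

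For signs $\vartheta_z$ on the kept nodes, let $F_\vartheta=A_1+c\varepsilon\sum_z\vartheta_z\Psi_z$. Assumption 2 follows from (6), and Assumption 1 from the choice of masses. Changing one sign changes the law of the sample by a Kullback–Leibler divergence $O(n\varepsilon^{\alpha+2}/N)=O(1)$. By Assouad's lemma [Tsybakov, 2009, Theorem 2.12], every procedure therefore errs on a constant fraction of the signs in expectation, for some $\vartheta$. Its excess risk is then $\gtrsim\varepsilon^{\alpha+1}$. Let $\rho_J\to1/\beta^*$. ∎

Records can be simulated from full curves, so this bound also holds for $\mathcal E^*_{n,m}$.

### B.2 Proof of the lower bound in Theorem 3.2

Fix $j\ge1$, $s''>s$ and $\delta>0$. In this subsection $h=n^{-\delta}m^{-1/2}$, and $\varepsilon$ is the largest number in $(0,h]$ such that
$$\varepsilon^{\alpha+2j-2}\le h^{\alpha+(2j-2)s''},\qquad \varepsilon^{\alpha+2j}\le n^{-1/2}h^{2j-1+\alpha/2}.\tag{7}$$
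As $\delta\to0$ and $s''\to s$, the exponent of $\varepsilon$ tends to that of $B_{j-1}\wedge V_j$. It therefore suffices to prove $\mathcal E^*_{n,m}\gtrsim\varepsilon^{\alpha+1}$. Put $b=\varepsilon\wedge h^{s''}$. Then $b=o(h)$ and
$$\varepsilon^{\alpha+2j-2}\le h^\alpha b^{2j-2}.\tag{8}$$

*Step 1: the curves.* Use the nodes of B.1 with $\Theta=h^{-\beta_1}$, so that $N_1\asymp1/h$. Write $(y,x)$ for the curve $y\phi_1+x\phi_2$, and put $y_k=\sigma^{-1}(1/2+k/N_1)$. Let $K$ be a large fixed integer and $k_0=(2j-2)K+1$. Split $[k_0-1]$ into groups $\mathcal G_i$ of size $K$, indexed by the integers $0<|i|<j$. There are no groups when $j=1$. Set $x_k=ib$ for $k\in\mathcal G_i$, and $x_{k_0}=0$.

For a small constant $c$, the law of $X$ has:

- two *target* atoms $(0,\pm\varepsilon)$, of mass $c\varepsilon^\alpha$ each;
- *masking* atoms $(y_k,x_k)$, $k\in[k_0]$, of mass $ch^\alpha$ each;
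- a *remote* atom $(y,0)$, corresponding to a node with $z_1\in\mathcal I_1$, which carries the remaining mass.

*Step 2: extrapolation weights.* Lagrange interpolation at the points $ib$ gives weights $\kappa_i=-\kappa_{-i}$, with $|\kappa_i|\lesssim(\varepsilon/b)^{2j-3}$, such that
$$p(\varepsilon)-p(-\varepsilon)=\sum_{0<|i|<j}\kappa_i\,p(ib)\tag{9}$$
for polynomials of degree at most $2j-3$. Both sides vanish for even $p$, so (9) also holds in degree $2j-2$. This includes the case $j=1$.

The points $y_k$ are $O(h)$ and are separated by order $h$. Hence there are weights $\omega_k=O(1)$ with $p(0)=\sum_{k\in\mathcal G_i}\omega_kp(y_k)$ for each $i$ and all $p$ of degree less than $K$.

Let $A_2(z_2)$ be a positive multiple of $\sin(2\pi(z_2-1/2))$ with $\|A_2\|_\gamma\le M/3$. Put $a(x)=A_2(\sigma(x))$, an odd function with $a'(0)>0$. Define
$$v_k=-(\varepsilon/h)^\alpha a(\varepsilon)\,\kappa_i\omega_k\quad(k\in\mathcal G_i),\qquad v_{k_0}=0.$$
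By (8), $|v_k|\lesssim b$.

*Step 3: the posteriors.* We construct $\Pi$ with $\|\Pi\|_\gamma\le2M/3$ that equals $\pm a(\varepsilon)$ at the target atoms, $v_k$ at the masking atoms, and zero at the remote atom.

Suppose first that $s=s_0$. Choose $J$ with $s_J:=\beta_1(1-\rho_J/2)<s''$, and let $\Psi_k$ belong to the node $(1/2+k/N_1,1/2,\dots,1/2)$. It equals $1-o(1)$ at the $k$th masking atom, because its frequencies in $z_2$ are $O(1/h)$ and $b=o(h)$. It vanishes at all other atoms, whose first coordinates are different nodes. Thus $\Pi=A_2+\sum_kv_k'\Psi_k$ has the required values for suitable $v_k'=O(b)$. By (6), the sum has norm $O(bh^{-s_J})=o(1)$.

Otherwise the design is common and $s=2\tau/q$. Take $\Pi=A_2$, and choose $x_k'=O(b)$ with $a(x_k')=v_k$. Let $\phi'$ be $\phi_2$ with its frequency multiplied by $m_1+1$. It agrees with $\phi_2$ on the grid and has index $O(m)$. Replace the $k$th masking curve by
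$$y_k\phi_1+x_k'\phi_2+(x_k-x_k')\phi'.$$
Its measurements have the same law as before, and $\Pi$ now equals $v_k$ there. Assumption 3 holds because $b=o(m^{-\tau/q})$.

In both cases let $Q_\pm$ correspond to $F_\pm=A_1\pm\Pi$. Then $|g|\asymp\varepsilon$ at the targets, $|g|\asymp h$ at the masking atoms, and $g=a_1$ at the remote atom. For small $c$, Assumption 1 holds, so $Q_\pm\in\mathcal Q$.

*Step 4: indistinguishability.* Let $P_\circ$ be the law of the locations and measurements at atom $k_0$. Let $\mathcal L(y,x)$ be the density with respect to $P_\circ$ of the corresponding law at $(y,x)$. Given the locations,
$$\mathcal L=\exp(\langle w,\zeta\rangle-|w|^2/2),$$
where $\zeta$ is standard normal under $P_\circ$ and the mean shift $w\in\mathbb R^m$ is affine in $(y,x)$ with slope $O(\sqrt m)$. When $|y|,|x|\lesssim h$ we have $|w|=o(1)$. Two such exponentials have inner product $e^{\langle w,w'\rangle}$. It follows that, in this region, the derivatives of $\mathcal L$ of any fixed order $k$ have $L^2(P_\circ)$ norm $O(m^{k/2})$.

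Because of atom $k_0$, the density of a record is at least $ch^\alpha/4$ under either hypothesis. The two densities differ by $Yc\varepsilon^\alpha a(\varepsilon)\mathcal R$, where
$$\mathcal R=\mathcal L(0,\varepsilon)-\mathcal L(0,-\varepsilon)-\sum_i\kappa_i\sum_{k\in\mathcal G_i}\omega_k\mathcal L(y_k,ib).$$
By Taylor's theorem in $y$, each inner sum is within $O((h\sqrt m)^K)=O(n^{-\delta K})$ of $\mathcal L(0,ib)$ in $L^2(P_\circ)$. Taylor's theorem in $x$, together with (9) and $b\le\varepsilon$, then gives
$$\|\mathcal R\|_{L^2(P_\circ)}\lesssim(\varepsilon\sqrt m)^{2j-1}+n^{-\delta K}\sum_i|\kappa_i|.$$
Both $1/\varepsilon$ and $1/b$ are bounded by powers of $n$, so the second term is negligible for large $K$. By (7), the $\chi^2$ divergence between the laws of one record satisfies
$$n\chi^2\lesssim nh^{-\alpha}\varepsilon^{2\alpha+2}(n^{-\delta}\varepsilon/h)^{4j-2}\le n^{-2\delta}.$$
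The total variation distance between the two samples therefore tends to zero.

At each target atom the Bayes labels under $Q_+$ and $Q_-$ are opposite. Hence every classifier satisfies
$$\mathcal E_{Q_+}+\mathcal E_{Q_-}\ge2c\varepsilon^\alpha a(\varepsilon)(1-o(1))\gtrsim\varepsilon^{\alpha+1}.\qquad∎$$

### B.3 Proof of the upper bound in Theorem 3.2

We now use Assumption 4 and prove $\sup_Q\mathcal E_Q(\widehat C)\lesssim\varepsilon^{\alpha+1}$. This suffices, because the exponent of $\varepsilon$ tends to that of $\varepsilon_n\vee B_j\vee V_j$ as $\delta\to0$, $s'\to s$ and $\rho\to1/\beta^*$. At each step, $\mathbb E$ integrates over a fresh curve and its record, conditionally on earlier folds.

**Lemma 1** (Sieve). *On $\mathcal B$ we have $\|f\|_\infty+\|f\|_*\lesssim1$. Some $f_0\in\mathcal B$ satisfies $|g-f_0(\xi)|=o(h^{s'})$ uniformly. For $0<t\le1$, the covering numbers satisfy*
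$$\log\mathcal N(t,\mathcal B,\|\cdot\|_\infty)\le\ell_nt^{-\rho},\qquad\log\mathcal N(t,\mathcal B,\|\cdot\|_*)\le\ell_nt^{-2}.$$

*Proof.* For the frequencies in $\mathcal B$, (1) gives $h\|u\|_1\lesssim\gamma_u$. Regarding $e_u$ as a function of $\xi$, the chain rule yields
$$\|e_u\|_*\lesssim\max_{1\le k\le K+1}h^{k-1}\|u\|_1^k\lesssim(1+\gamma_u)^{K+1}2^{\gamma_u/\beta_1}.$$
Since $2-2/\beta_1>1/\beta^*$, (1) shows that $\sum4^{-\gamma_u}\|e_u\|_*^2\lesssim1$, the sum being over these frequencies. Cauchy–Schwarz gives the first claim.

For any $\rho'\in(1/\beta^*,\rho)$, truncating $F$ costs $O(h^{\beta_1(1-\rho'/2)})$ in the supremum norm, again by (1). This is $o(h^{s'})$ when $\rho'$ is close to $1/\beta^*$.

For the covering numbers we use the dual Sudakov inequality [Ledoux and Talagrand, 1991, Section 3.3]. For any seminorm, the Euclidean unit ball has $\log\mathcal N(t)\le C(\mathbb E\|\mathbb G\|/t)^2$, where $\mathbb G$ is standard normal and $C$ is universal. Here the Euclidean structure is that of $\|\cdot\|_\gamma$.

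Each scaled derivative $h^{k-1}\partial_{i_1}\cdots\partial_{i_k}\mathbb G$ is a Gaussian field in $z=(\sigma(\xi_i))_i\in[0,1]^{J_h}$. Its variance is $O(1)$, and its expected Lipschitz constant is polynomial in $n$. Discretizing the cube bounds its expected supremum by $O(\sqrt{J_h\log n})$. There are at most $\ell_n$ such derivatives, so $\mathbb E\|\mathbb G\|_*\le\ell_n$. This proves the second entropy bound.

For the first, the $O(t^{-\rho'})$ frequencies with $2^{\gamma_u}\le1/t$ contribute $O(t^{-\rho'}\log(3/t))$ by a volume argument. Further frequencies occur only if $t>h^{\beta_1}$. Their Gaussian field has variance $O(t^{2-\rho'})$, and hence expected supremum at most $\ell_nt^{1-\rho'/2}$. By dual Sudakov they contribute at most $\ell_nt^{-\rho'}$. ∎

**Lemma 2** (Replicates). *After changing the law of the sample by less than any power of $1/n$ in total variation, the following holds. Given $(X,Y)$, the replicates are independent with a common law that depends only on $X$. Their mean $Z=Z(X)$ satisfies*
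$$\|\widehat\xi^k-Z\|_\infty\le n^{-\delta}h,\qquad\max_{i\le J_h}|Z_i-\xi_i|=o(h^{s'}).$$
*In particular, $|g-f_0(Z)|\le h^{s'}$.*

*Proof.* In the independent design the replicates are conditionally independent and unbiased. Their coordinates are sub-Gaussian with variance proxy $O(1/m)$.

In the common design, discrete orthonormality and a covariance calculation show that they are independent $N(Z,(K+1)I/m)$, with $Z_i=m^{-1}\sum_lX(S_l)\phi_i(S_l)$. The difference $Z_i-\xi_i$ involves only aliases of $\phi_i$, that is, higher frequencies congruent to its own up to sign modulo $m_1$. There are $O(2^{kq})$ of these with size of order $2^km_1$. Assumption 3 and Cauchy–Schwarz give
$$|Z_i-\xi_i|\lesssim\sum_{k\ge0}2^{kq/2}(2^km_1)^{-\tau}\lesssim m^{-\tau/q}=o(h^{s'}).$$

In either design, a replicate deviates from its mean by more than $n^{-\delta}h/2$ with probability at most $2J_h\exp(-cn^{2\delta})$. Condition each replicate on the complementary event, and redefine $Z$ as the new mean. Both the change of law and the change of $Z$ are smaller than any power of $1/n$. ∎

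We work under this modified law from now on.

**Lemma 3** (Jackknife). *If $\sum|\partial_{i_1}\cdots\partial_{i_{K+1}}\psi|\lesssim h^{-K-1}$ everywhere, then*
$$\big|\mathbb E[\mathcal J\psi\mid X,Y,\widehat\xi^0]-\psi(Z)\big|\lesssim n^{-(\alpha+2j)}.$$
*The hypothesis holds for $\psi=e$, $\varphi_t(d)$ and $\varphi_t(d)e$ whenever $d,e$ lie in a fixed multiple of $\mathcal B$, $t\le h$ and $\|d\|_*\lesssim t/h$.*

*Proof.* Write a polynomial of degree at most $K$ as $p(x)=\mathcal H((1,x),\dots,(1,x))$, with $\mathcal H$ symmetric and $K$-linear. The polarization identity states that
$$\mathcal Jp=\mathcal H\big((1,\widehat\xi^1),\dots,(1,\widehat\xi^K)\big).$$
By independence, its conditional mean is $p(Z)$. Apply this to the Taylor polynomial of $\psi$ at $Z$. The remainder at every $\bar\xi_I$ is $O(n^{-\delta(K+1)})$, which gives the bound. The last assertion follows from the chain rule, since the derivatives of $d/t$ of order $k\in[K+1]$ have absolute sum $O(h^{-k})$. ∎

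We use Bernstein's inequality in the following form. Consider at most $L^2$ averages, and put $H=\log L+\log^2n$. Then w.o.p. each average deviates from its mean by $O(\sqrt{vH/n}+bH/n)$, where $v$ bounds the second moment of its summands and $b$ bounds their absolute value.

We also use a property of the winner $\widehat k$. If some index $k$ satisfies $T_{kl}\ge D_l-a$ for all $l$, with $D_l\ge0$, then
$$D_{\widehat k}\le2a.\tag{10}$$
Indeed, $-a\le\min_lT_{\widehat kl}\le T_{\widehat kk}=-T_{k\widehat k}\le a-D_{\widehat k}$.

**Lemma 4** (Selection). *Let $\varepsilon\le t\le h$ and let $W$ be any gate. Let $\mathcal C$ lie in a fixed multiple of $\mathcal B$ and have $\|\cdot\|_*$-diameter $O(t/h)$. Suppose some $f^\circ\in\mathcal C$ satisfies $\mathbb E[W(|g-f^\circ(Z)|-t)_+^2]\lesssim\varepsilon^{\alpha+2}$. Then w.o.p. $f=\mathrm{Select}(\mathcal C,t,W)$ satisfies*
$$\mathbb E\big[W(|g-f(Z)|-19t)_+^2\big]\lesssim\varepsilon^{\alpha+2}.$$

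*Proof.* Put $R=W(|g-f^\circ(Z)|-t)_+$, and choose $k$ with $\|f_k-f^\circ\|_\infty\le t$. Fix $l$, and write $d=f_k-f_l$ and $U=U_{kl}$. By Lemma 2, $|d(Z)-d(\widehat\xi^0)|\le t$. Since $U=0$ or $|U|>16t$,
$$U\Big(g-\frac{f_k+f_l}2(Z)\Big)\ge\frac{U^2}2-|U|\Big(\frac{5t}2+R\Big)\ge\frac{U^2}4-3R^2.$$
By Lemma 3, $\mathbb ET_{kl}\ge\mathbb EU^2/4-C\varepsilon^{\alpha+2}$. The summands are $O(|U|)$, and $H/n\lesssim\varepsilon^{\alpha+2}$ by Lemma 1 and (3). Bernstein's inequality gives $T_{kl}\ge\mathbb EU^2/8-C\varepsilon^{\alpha+2}$ for all $l$. By (10), $\mathbb EU_{k\widehat k}^2\lesssim\varepsilon^{\alpha+2}$.

Finally, $W(|d(Z)|-17t)_+\le|U|$. Therefore $W(|g-f_{\widehat k}(Z)|-19t)_+\le|U_{k\widehat k}|+R$. ∎

**Lemma 5** (Gate). *Put $\widetilde R=(|g-\widetilde f(Z)|-19h)_+$, and let $W$ be the gate built from $\widetilde f$. Then w.o.p. $\mathbb E\widetilde R^2\lesssim\varepsilon^{\alpha+2}$, $\mathbb EW\lesssim h^\alpha$ and $f_0\in\mathcal C_0$. On every later fold, w.o.p.*
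$$\Gamma^2:=\sup_{f\in\mathcal C_0}\max_I\mathbb P_n[Wf(\bar\xi_I)^2]\lesssim h^{\alpha+2}.$$

*Proof.* The first claim is Lemma 4 with $t=h$, the trivial gate and $f^\circ=f_0$. When $W=1$ we have $|g|\le50h+\widetilde R$. Hence
$$\mathbb EW\le\mathbb P(|g|\le51h)+\mathbb E\widetilde R^2/h^2\lesssim h^\alpha,\qquad\mathbb E[Wf_0(Z)^2]\lesssim h^{\alpha+2}.$$

Take an $h$-net $\{f_k\}$ of $\mathcal B$ that contains zero. Apply Bernstein's inequality to the bounded nonnegative variables $W(f_k(Z)^2+h^2)$. Their empirical and population means agree within a factor two, up to an additive $O(H/n)=O(h^{\alpha+2})$. If $\|f-f_k\|_\infty\le h$ and $\xi'$ is $Z$, $\widehat\xi^0$ or some $\bar\xi_I$, then $f(\xi')^2+h^2\asymp f_k(Z)^2+h^2$. Thus, w.o.p. and uniformly over $f\in\mathcal B$,
$$\mathbb P_n[Wf(\xi')^2]+h^{\alpha+2}\asymp\mathbb E[Wf(Z)^2]+h^{\alpha+2}.$$
On the fold that defines $\mathcal C_0$, this gives $f_0\in\mathcal C_0$ for large $C_0$. It also gives $\mathbb E[Wf(Z)^2]\lesssim h^{\alpha+2}$ throughout $\mathcal C_0$. On later folds it then bounds $\Gamma$. ∎

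**Lemma 6** (Refinement). *Suppose round $r$ starts from a compact convex set $\mathcal C\subset3^{r-1}\mathcal C_0$ of $\|\cdot\|_*$-diameter $O(t/h)$, and that some $f^\circ\in\mathcal C$ satisfies*
$$\mathbb E[W\Lambda_t(g-f^\circ(Z))]\lesssim\Delta.$$
*Then w.o.p. the set it produces has the same properties, with $(r+1,t')$ in place of $(r,t)$.*

*Proof. Step 1: a uniform deviation bound.* On the first fold of the round, let
$$\Xi=\sup_{d,e\in2\cdot3^{r-1}\mathcal C_0}\big|(\mathbb P_n-\mathbb E)[W\mathcal J\{\varphi_t(d)e\}]\big|.$$
By (4),
$$|\varphi_t(d)e-\varphi_t(d')e'|\lesssim t^{2j-2}\big(|e|\,\|d-d'\|_\infty+|d'|\,\|e-e'\|_\infty\big).$$
Symmetrize and condition on the fold. The resulting Rademacher process vanishes at $d=0$. Its increments are sub-Gaussian for a constant multiple of the metric
$$n^{-1/2}t^{2j-2}\,\Gamma\,\big(\|d-d'\|_\infty+\|e-e'\|_\infty\big).$$
Since $\rho<2$, Lemma 1 bounds the supremum-norm entropy integral by $\ell_n$. Dudley's inequality [Ledoux and Talagrand, 1991, Chapter 11] therefore gives, for every fixed $p$,
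$$\|\Xi\|_{L^p}\lesssim\ell_nn^{-1/2}t^{2j-2}\|\Gamma\|_{L^p}\lesssim\ell_nn^{-1/2}h^{2j-1+\alpha/2}\le\ell_nn^{-2\delta}\Delta.$$
Here we used Lemma 5, the boundedness of $\Gamma$, and (2). By Markov's inequality, $\Xi\le\Delta$ w.o.p.

*Step 2: the mean of a comparison.* Choose $k$ with $f^\circ\in\mathcal D_k$. Fix $l\ne k$, let $(u,v)$ be the chosen pair, and put
$$d=u-v,\qquad D_l=\mathbb E[W\Lambda_t(d(Z))].$$
Since $\mathcal D_k$ is convex, the derivative of the minimized criterion in the direction $f^\circ-u$ is nonnegative:
$$\mathbb P_n\big[W\mathcal J\{\varphi_t(d)(f^\circ-u)\}\big]\ge0.$$
Step 1 and Lemma 3 imply $\mathbb E[W\varphi_t(d(Z))(f^\circ-u)(Z)]\ge-C\Delta$. Evaluating functions at $Z$, write
$$g-\frac{u+v}2=\frac d2+(f^\circ-u)+(g-f^\circ).$$
Multiply by $W\varphi_t(d)$, take expectations, and apply (5) to the last term. With Lemma 3, this gives
$$\mathbb ET_{kl}\ge\tfrac38D_l-C\Delta.$$

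*Step 3: its fluctuation.* We have $|d(\bar\xi_I)-d(Z)|\le t$. By (4), each summand of $T_{kl}$ is bounded by a constant times
$$W\big(|\varphi_t(d(Z))|+t^{2j-1}\big)\lesssim t^{2j-2}.$$
Since $\varphi_t^2\le t^{2j-2}\Lambda_t$, its second moment is $O(t^{2j-2}D_l+t^{4j-2}h^\alpha)$. The second entropy bound of Lemma 1 gives $H\le n^{3\delta}(h/t)^2$. By Bernstein's inequality, w.o.p. for all $l\ne k$,
$$T_{kl}\ge\tfrac14D_l-C\Big(\Delta+t^{2j-1}\sqrt{h^\alpha H/n}+t^{2j-2}H/n\Big).$$
Both new terms are at most $\Delta$. Indeed, (2) and $\varepsilon\le t\le h$ give
$$t^{2j-1}\sqrt{h^\alpha H/n}\le n^{3\delta/2-1/2}h^{2j-1+\alpha/2}\le\Delta,$$
$$\frac{t^{2j-2}H}n\le\frac{n^{3\delta}h^{2j}}{n\varepsilon^2}\le\frac{\Delta^2}{h^{\alpha+2j-2}\varepsilon^2}=\Delta\Big(\frac\varepsilon h\Big)^{\alpha+2j-2}\le\Delta.$$

*Step 4: the new set.* With $D_k=0$, (10) yields $D_{\widehat k}\lesssim\Delta$. Let $(u,v)$ be the pair for $(k,\widehat k)$, and put $f=f^\circ-u+v$. As $\mathcal C_0$ is convex and symmetric, $f\in3^r\mathcal C_0$. Also
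$$\|f-f_{\widehat k}\|_*\le\|f^\circ-u\|_*+\|v-f_{\widehat k}\|_*\le3t'/h.$$
So $f$ lies in the new set, which is compact and convex with diameter at most $6t'/h$. Finally $g-f=(g-f^\circ)+d$. Hence (4) and $\Lambda_{t'}\le\Lambda_t$ give $\mathbb E[W\Lambda_{t'}(g-f(Z))]\lesssim\Delta$. ∎

*Completion of the upper bound.* Suppose $\varepsilon<h$. The hypothesis of Lemma 6 holds in the first round with $f^\circ=f_0$, because
$$\mathbb E[W\Lambda_h(g-f_0(Z))]\lesssim h^{\alpha+2js'}\le\Delta.$$
After boundedly many rounds it holds with $t=\varepsilon$. Since $(|x|-\varepsilon)_+^2\lesssim\varepsilon^{2-2j}\Lambda_\varepsilon(x)$, Lemma 4 applies to the final set. Thus w.o.p.
$$\mathbb E[W\widehat R^2]\lesssim\varepsilon^{\alpha+2},\qquad\widehat R=(|g-\widehat f(Z)|-19\varepsilon)_+.$$
When $\varepsilon=h$, this is already part of Lemma 5.

Now take a new curve, and attach replicates to it for the analysis only. Its first $J_h$ scores are within $o(\varepsilon)$ of $Z$. Hence $|f(\xi)-f(Z)|\le\varepsilon$ for $f=\widetilde f,\widehat f$. Suppose the curve receives a label opposite to the sign of $g$.

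- If $|\widetilde f(\xi)|>25h$, then $\widetilde R\ge|g|+5h$, so $|g|\le\widetilde R^2/h$.
- Otherwise $W=1$ and $|g|\le\widehat R+20\varepsilon$. Then either $|g|\le21\varepsilon$ or $|g|\le21W\widehat R^2/\varepsilon$.

By Assumption 1, the excess risk is w.o.p. at most
$$21\varepsilon\,\mathbb P(|g|\le21\varepsilon)+\mathbb E\widetilde R^2/h+21\,\mathbb E[W\widehat R^2]/\varepsilon\lesssim\varepsilon^{\alpha+1}.$$
The exceptional events contribute less than any power of $1/n$. ∎

The last argument needs the new scores only to accuracy $o(\varepsilon)$. Since $\varepsilon/\varepsilon_{n,m}$ exceeds a positive power of $n$, empirical scores from $\varepsilon_{n,m}^{-2}$ measurements suffice w.o.p. In the independent design, only sub-Gaussianity of the errors was used. These observations justify Remark 3.7.

### B.4 Matching the bounds and proof of the corollaries

Only exponents matter, so take $n=m^\nu$. Then, for $j\ge1$,
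$$B_j=m^{-\frac12-\frac{j(s-1)}{\alpha+2j}},\qquad V_j=m^{-\frac12-\frac{\nu-\nu_0}{2(\alpha+2j)}}.$$

If $\nu\le\nu_0$, then $m^{-1/2}\le n^{-1/(\alpha+2)}\le\varepsilon_n$. Since $B_1\le m^{-1/2}$ and $V_1^2=m^{-1/2}n^{-1/(\alpha+2)}$, we get $B_1\vee V_1\le\varepsilon_n$. The bounds of B.1 and B.3 then match. Simulating records with $m=n$ also proves the upper bound in Proposition 3.1.

If $\nu>\nu_0$, then $B_j$ is nonincreasing and $V_j$ is increasing in $j$. Moreover $V_j\ge B_j$ exactly when $\nu\le\nu_j$. Let $j$ be the index with $\nu_{j-1}<\nu\le\nu_j$. Since $V_1\le B_0$,
$$\inf_{k\ge1}(B_k\vee V_k)=B_{j-1}\wedge V_j,$$
and the infimum is attained. Sections B.1 and B.2 give the lower bound, and B.3 gives the upper bound. This proves Theorem 3.2.

For $j\ge1$, the equation $V_{j+1}=B_j$ has the solution $\nu=\nu_j'$, and
$$\nu_{j+1}-\nu_j'=\frac{2\alpha(s-1)}{\alpha+2j}.$$
Also $\varepsilon_n\le m^{-s/2}\le B_j$ when $\nu\ge s(\alpha+2+1/\beta^*)/2$. This proves Corollary 3.3.

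Finally, write $m=\varepsilon_n^{-2x}$. Then $B_j\le\varepsilon_n$ if and only if $x\ge(\alpha+2j)/(\alpha+2js)$. Likewise $V_j\le\varepsilon_n$ if and only if $x\ge1-1/\{\beta^*(\alpha+4j-2)\}$. The fully observed exponent is attained exactly when both inequalities hold for some $j$. This proves Corollary 3.4. ∎
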